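\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Hh}{\mathcal{H}}

\begin{document}

\title{A short proof of the onset of interspike interval
correlations in weakly adapting neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Spike-triggered adaptation correlates the interspike intervals of a
noisy neuron. Urdapilleta found that, to first order in the
adaptation increment $\alpha$, the serial correlation coefficients
form an explicit geometric sequence. We prove this formula from one
scalar covariance recursion, with an $\Oh(\alpha^2)$ error uniform in
the lag. The proof applies to any stationary hidden Markov model with
this adaptation, provided that the intervals are random and cannot
concentrate at zero, and that four of their conditional averages are
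smooth at weak adaptation and grow at most polynomially. We verify
these conditions, and show that the first-order term is negative, for
one-dimensional integrate-and-fire neurons with additive white noise
and a locally Lipschitz drift that has a positive lower bound at very
negative voltages. This includes the leaky model and the perfect
model with positive input.
\end{abstract}

\maketitle

\section{Introduction}

Many neurons lower their firing rate under a constant stimulus,
because each spike activates a slowly decaying inhibitory current
\cite{benda}. This current also links the interspike intervals
(ISIs). A short ISI leaves more inhibition behind, so the following
ones tend to be long \cite{liu}. Such negative correlations are
observed in several neural systems \cite{avila}, and they make spike
counts in long windows less variable \cite{cox}.

Two perturbative theories of these correlations are relevant here.
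For weak noise and tonic firing, Schwalger and Lindner
\cite{schwalger2013} linearized the dynamics around the limit cycle
and obtained an autoregressive equation for the adaptation variable
(see also \cite{schwalger2010,shiau}). For weak adaptation and
arbitrary noise, Urdapilleta \cite{source} used a hidden Markov model
of the kind described by van Vreeswijk \cite{vreeswijk}. He found
that the serial correlation coefficients (SCCs) are geometric in the
lag, with a ratio given by the Laplace transform of the unperturbed
ISI density [Eqs.~(23) and (26) of \cite{source}], and later applied
this result to noise-driven firing \cite{urd2016}. His derivation is
formal. It passes through an integral equation for the stationary
density, an infinite system for its moments, and a multiple integral
over all the states between two ISIs. Its input is a series for the
first-passage-time (FPT) density, obtained from a hierarchy of
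backward Fokker-Planck equations \cite{urd2011,urd2015}.

In this work we prove Urdapilleta's formula without these
constructions. To first order in the adaptation, the conditional
means of the next ISI and of the next adaptation strength are affine
in the present strength. Multiplying these two relations by an
earlier, centered ISI gives all the SCCs at once. This is the
Yule-Walker argument of time series analysis, and its closest
precedent in this problem is Ref.~\cite{schwalger2013}. Since we
linearize conditional means instead of trajectories, neither weak
noise nor a limit cycle is needed.

We first treat a general hidden Markov model under two conditions on
a single ISI, (A) and (B) below. They make precise the smooth
dependence on the adaptation current that is assumed in
\cite{source}, and they control its rare large values. We then verify
them for white-noise integrate-and-fire (IF) neurons with a locally
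Lipschitz drift that is restoring at very negative voltages,
Eq.~(\ref{drift}).

\section{Theoretical framework}

\subsection{Basic model}

Let $t_n$ be the spike times, $\tau_n=t_{n+1}-t_n$ the ISIs, and
$\lambda=1/\tau_{\text a}>0$ the decay rate of the adaptation. In the
IF model of \cite{source}, the potential starts from $V_{\text r}$ at
time $t_n$ and follows
\begin{equation}\label{model}
 \frac{dV}{dt}=g(V)+\mu-\lambda\eps_n e^{-\lambda(t-t_n)}+\xi(t)
\end{equation}
until it reaches $V_{\text{thr}}>V_{\text r}$, which defines
$t_{n+1}$. The noise is Gaussian and centered, with
$\av{\xi(t)\xi(t')}=2D\delta(t-t')$ and $D>0$. The adaptation
strength $\eps_n\ge0$ is updated by
\begin{equation}\label{update}
 \eps_{n+1}=\alpha+\eps_n e^{-\lambda\tau_n},\qquad\alpha>0.
\end{equation}

Let $\Hh_n$ denote the history $(\eps_0,\tau_0,\dots,\tau_{n-1})$,
which determines $\eps_n$. Given $\Hh_n$, the interval $\tau_n$ has a
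law $\phi(\tau|\eps_n)$ that depends only on $\eps_n$. Writing
$\av{f|\eps}$ for the average of $f(\tau)$ under $\phi(\tau|\eps)$,
we have
\begin{equation}\label{markov}
 \av{f(\tau_n)|\Hh_n}=\av{f|\eps_n}.
\end{equation}

Equations (\ref{update}) and (\ref{markov}) define the hidden Markov
model. Until Sec.~\ref{sec:if} we do not use Eq.~(\ref{model}), and
$\phi(\tau|\eps)$, $\eps\ge0$, is any family of laws on $(0,\infty)$
that does not depend on $\alpha$. It may come, for example, from a
neuron of any dimension whose other variables are reset at each
spike. We assume the following.
\begin{itemize}
\item[(A)] The ISIs cannot concentrate at zero:
$\theta=\sup_{\eps\ge0}\av{e^{-\lambda\tau}|\eps}<1$.
\item[(B)] For $f=\tau$, $\tau^2$, $e^{-\lambda\tau}$, and
$\tau e^{-\lambda\tau}$, the function $\av{f|\eps}$ is twice
continuously differentiable near $\eps=0$ and is bounded by a
polynomial for $\eps\ge0$. The variance $\sigma^2$ of $\phi(\tau|0)$
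is positive.
\end{itemize}
Some control at large $\eps$ is unavoidable, since a run of short
ISIs can make $\eps_n$ large however small $\alpha$ is.

As in \cite{source}, $\av{f}_{\phi_0}$ and $\av{f}_{\phi_1}$ denote
the value and the derivative of $\av{f|\eps}$ at $\eps=0$. By (B),
there are constants $C$ and $r\ge2$ such that, for the four functions
$f$ and all $\eps\ge0$,
\begin{equation}\label{taylor}
 \bigl|\av{f|\eps}-\av{f}_{\phi_0}-\eps\av{f}_{\phi_1}\bigr|
 \le C(\eps^2+\eps^r).
\end{equation}
We also set $\phi_0^L(s)=\av{e^{-s\tau}}_{\phi_0}$ and
$q=\phi_0^L(\lambda)\in(0,1)$.

\subsection{Statistics of the adaptation strength}\label{sec:eps}

Consider any stationary state of the model, and let
$\|X\|_p=\av{|X|^p}^{1/p}$ for $p\ge1$. Iterating Eq.~(\ref{update}),
as is also done in \cite{source}, gives
\begin{equation}\label{unroll}
 \eps_n=\alpha\sum_{j=0}^{n-1}e^{-\lambda(t_n-t_{n-j})}
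 +\eps_0\,e^{-\lambda(t_n-t_0)}.
\end{equation}
An exponential that spans $j$ intervals lies in $[0,1]$. By (A) and
successive conditioning its mean is at most $\theta^j$, so its
$p$-norm is at most $\theta^{j/p}$. In particular, the last term of
Eq.~(\ref{unroll}) tends to zero in probability, and the first term
converges in distribution to the stationary law of $\eps$. The
triangle inequality and Fatou's lemma then give
\begin{equation}\label{moments}
 \|\eps\|_p\le\frac{\alpha}{1-\theta^{1/p}}.
\end{equation}

From now on, $\Oh(\alpha^j)$ stands for a number or a random variable
whose $2$-norm is at most a constant times $\alpha^j$ for small
$\alpha$. The constant depends only on $\phi$ and $\lambda$.
Equations (\ref{markov}), (\ref{taylor}), and (\ref{moments}) imply,
for the four functions $f$,
\begin{align}
 \av{f(\tau_n)|\Hh_n}
 &=\av{f}_{\phi_0}+\eps_n\av{f}_{\phi_1}+\Oh(\alpha^2),\label{lin}\\
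 \av{\eps_nf(\tau_n)|\Hh_n}
 &=\eps_n\av{f}_{\phi_0}+\Oh(\alpha^2).\label{prod}
\end{align}
With $f=e^{-\lambda\tau}$, Eqs.~(\ref{update}) and (\ref{prod}) give
\begin{equation}\label{ar}
 \av{\eps_{n+1}|\Hh_n}=\alpha+q\,\eps_n+\Oh(\alpha^2),
\end{equation}
and averaging this relation yields
\begin{equation}\label{mean}
 \av{\eps}=\frac{\alpha}{1-q}+\Oh(\alpha^2).
\end{equation}

\section{Results}

\subsection{Onset of correlations}\label{sec:onset}

With $\Delta\tau_0=\tau_0-\av{\tau}$, the stationary SCC at lag
$k\ge1$ is
\begin{equation}
 \rho_k=\frac{\av{\Delta\tau_0\,\tau_k}}{\av{\Delta\tau_0^2}}.
\end{equation}
Averaging Eq.~(\ref{lin}) for $f=\tau$ and $f=\tau^2$ shows that
$\av{\tau}=\av{\tau}_{\phi_0}+\Oh(\alpha)$ and
$\av{\Delta\tau_0^2}=\sigma^2+\Oh(\alpha)$.

Let $C_k=\av{\Delta\tau_0\,\eps_k}$. For $k\ge1$, the variable
$\Delta\tau_0$ is determined by $\Hh_k$. Take Eq.~(\ref{lin}) with
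$f=\tau$ and Eq.~(\ref{ar}), both at $n=k$, multiply them by
$\Delta\tau_0$, and average. The constant terms vanish because
$\Delta\tau_0$ is centered, and the errors remain $\Oh(\alpha^2)$ by
the Cauchy-Schwarz inequality:
\begin{align}
 \av{\Delta\tau_0\,\tau_k}
 &=\av{\tau}_{\phi_1}C_k+\Oh(\alpha^2),\label{read}\\
 C_{k+1}&=q\,C_k+\Oh(\alpha^2).\label{rec}
\end{align}
The initial value follows from Eqs.~(\ref{update}) and (\ref{prod}):
\begin{align}
 C_1&=\av{\eps_0\tau_0e^{-\lambda\tau_0}}
      -\av{\tau}\av{\eps_0e^{-\lambda\tau_0}}\nonumber\\
    &=c\,\av{\eps}+\Oh(\alpha^2),\label{init}
\end{align}
where $c=\av{\tau e^{-\lambda\tau}}_{\phi_0}-q\av{\tau}_{\phi_0}$ is
the unperturbed covariance of $\tau$ and $e^{-\lambda\tau}$. It is
negative, because $e^{-\lambda\tau}$ is strictly decreasing and
$\sigma^2>0$.

Since $q<1$, the errors in Eq.~(\ref{rec}) add up geometrically, and
$C_k=q^{k-1}C_1+\Oh(\alpha^2)$ uniformly in $k$. Hence
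\begin{equation}\label{factors}
 \av{\Delta\tau_0\,\tau_k}
 =\av{\eps}\,c\,q^{k-1}\av{\tau}_{\phi_1}+\Oh(\alpha^2).
\end{equation}
Inserting Eq.~(\ref{mean}), using
$\av{\tau e^{-\lambda\tau}}_{\phi_0}=-(\phi_0^L)'(\lambda)$, and
dividing by the variance, we have proved Eqs.~(23) and (26) of
\cite{source}.

\begin{theorem}\label{main}
Assume (A) and (B). In every stationary state of the model
(\ref{update}), (\ref{markov}), as $\alpha\to0$ and uniformly in
$k\ge1$,
\begin{equation}\label{rhok}
 \rho_k=\alpha\,\hat\rho_1\,
 \bigl[\phi_0^L(1/\tau_{\text a})\bigr]^{k-1}+\Oh(\alpha^2),
\end{equation}
where
\begin{align}
 \hat\rho_1={}&-\frac{\av{\tau}_{\phi_1}}
 {[1-\phi_0^L(1/\tau_{\text a})]\,\sigma^2}\nonumber\\
 &\times\Bigl[\phi_0^L(1/\tau_{\text a})\av{\tau}_{\phi_0}
 +(\phi_0^L)'(1/\tau_{\text a})\Bigr].\label{rho1}
\end{align}
The sign of $\hat\rho_1$ is opposite to that of
$\av{\tau}_{\phi_1}$.
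\end{theorem}

\subsection{Validity for integrate-and-fire neurons}\label{sec:if}

We now check (A) and (B) for Eq.~(\ref{model}), without solving the
FPT problem. Suppose that the drift $a(V)=g(V)+\mu$ is locally
Lipschitz and that
\begin{equation}\label{drift}
 \liminf_{V\to-\infty}a(V)>0.
\end{equation}
This holds for the perfect model ($g=0$) with $\mu>0$ and for the
leaky model ($g=-V/\tau_{\text m}$) with any $\mu$. The drift is then
bounded below on $(-\infty,V_{\text{thr}}]$. For any continuous
integrated input, the potential is therefore uniquely defined until
it reaches the threshold. We consider one interval, starting at
$t=0$.

\emph{The unperturbed ISI has an exponential moment.} In the variable
$y=V_{\text{thr}}-V\ge0$, the generator at $\eps=0$ is
$\mathcal{L}=D\partial_y^2-a\,\partial_y$. Choose $\eta,\gamma>0$
with $D\eta<\liminf a$ and $D\gamma+\inf a>0$. For $K>0$, the
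function $u=e^{\eta y}+K(1-e^{-\gamma y})\ge1$ satisfies
\[
 \mathcal{L}u=-\eta(a-D\eta)e^{\eta y}
 -K\gamma(a+D\gamma)e^{-\gamma y}.
\]
The second term is always negative. Outside a compact interval, the
first is at most a negative constant times $e^{\eta y}$. Taking $K$
large, we get $\mathcal{L}u\le-2\kappa u$ everywhere, for some
$\kappa>0$. By It\^o's formula, $e^{2\kappa t}u(y(t))$ stopped at the
threshold is a supermartingale, and so
$\av{e^{2\kappa\tau}}_{\phi_0}<\infty$.

\emph{Adaptation shifts one Gaussian variable.} The integrated
time-dependent input is $B-\eps h$, where $B(t)=\int_0^t\xi$ and
$h(t)=1-e^{-\lambda t}$. The Gaussian variable
$Z=-2\int_0^\infty e^{-\lambda t}dB(t)$ has variance $v=4D/\lambda$,
and $\av{B(t)Z}=-v\,h(t)$. Thus $R=B+Zh$ is independent of $Z$, and
\[
 B-\eps h=R-(Z+\eps)h.
\]
Let $T(z)$ be the FPT for the input $R-zh$, leaving its dependence on
$R$ implicit. The ISI at strength $\eps$ is $T(Z+\eps)$. Shifting the
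Gaussian density of $Z$ gives
\begin{equation}\label{shift}
 \av{f|\eps}=\av{f(T(Z))\,w_\eps},\qquad
 w_\eps=e^{(\eps Z-\eps^2/2)/v}.
\end{equation}
This is the Cameron-Martin formula \cite{cameron} in one direction.
Such changes of measure are standard for crossing problems (see,
e.g., \cite{potiron}).

For our four functions, $f(T(Z))$ is square integrable. The power
series of $w_\eps$ converges in mean square for every $\eps$, so
$\av{f|\eps}$ is an entire function of $\eps$. (For the Wiener
process, a convergent expansion of the FPT density was given by
Daniels \cite{daniels}.) Since $\av{w_\eps^2}=e^{\eps^2/v}$, the
Cauchy-Schwarz and Markov inequalities also give
\[
 \operatorname{Prob}(\tau>t\,|\,\eps)\le
 \av{e^{2\kappa\tau}}_{\phi_0}^{1/2}\,e^{\eps^2/(2v)-\kappa t}.
\]
The excess of $\tau$ over $\eps^2/(2v\kappa)$ thus has an exponential
tail uniformly in $\eps$, and $\av{\tau^2|\eps}$ is at most a
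constant times $1+\eps^4$. This proves the smoothness and the growth
bound in (B).

\emph{Adaptation delays the spike.} For $z'>z$, the difference
$W=V_z-V_{z'}$ of the corresponding potentials obeys
\[
 \dot W=\ell(t)\,W+(z'-z)\lambda e^{-\lambda t},\qquad W(0)=0,
\]
where $\ell$ is a locally bounded difference quotient of $g$. Hence
$W>0$ for $t>0$, up to and including the first threshold crossing of
either potential. Therefore $T(z')\ge T(z)$, strictly if $T(z)$ is
finite. This gives (A) with $\theta=q$. Moreover, if $Z'$ is a copy
of $Z$ independent of $(Z,R)$, Eq.~(\ref{shift}) gives
\[
 \av{\tau}_{\phi_1}=\frac{\av{Z\,T(Z)}}{v}
 =\frac{\av{(Z-Z')[T(Z)-T(Z')]}}{2v}>0.
\]
In particular $T(Z)$ is not constant, so $\sigma^2>0$, which
completes (B).

\emph{A stationary state exists.} By Eq.~(\ref{shift}),
$\phi(\tau|\eps)$ is continuous in $\eps$ in total variation. The
Markov chain $\eps_n$ is therefore Feller: its transition operator
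preserves bounded continuous functions. Started from $\eps_0=0$, it
satisfies $\av{\eps_n}\le\alpha/(1-\theta)$ by Eq.~(\ref{unroll}), so
its laws are tight. By the Krylov-Bogolyubov theorem \cite{meyn}, a
Feller chain on $[0,\infty)$ whose laws from some starting point are
tight has an invariant probability measure. We have proved the
following.

\begin{theorem}\label{ifthm}
Consider the IF neuron (\ref{model}), (\ref{update}) with $D>0$ and a
locally Lipschitz drift satisfying Eq.~(\ref{drift}). It has a
stationary state for every $\alpha>0$, and it satisfies (A) and (B).
Equations (\ref{rhok}) and (\ref{rho1}) hold with $\hat\rho_1<0$. In
particular, each $\rho_k$ is negative for sufficiently small
$\alpha$.
\end{theorem}

\subsection{The perfect integrate-and-fire neuron}

As an example, let $g=0$, $\mu>0$, and
$L=V_{\text{thr}}-V_{\text r}$. The ISI has a finite mean, so
$\av{B(\tau)}=0$. Integrating Eq.~(\ref{model}) over one ISI and
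averaging gives
\[
 L=\mu\av{\tau|\eps}-\eps\bigl(1-\av{e^{-\lambda\tau}|\eps}\bigr).
\]
Thus $\av{\tau}_{\phi_0}=L/\mu$ and $\av{\tau}_{\phi_1}=(1-q)/\mu$.
The unperturbed ISI is inverse Gaussian, with
$\phi_0^L(s)=\exp[L(\mu-\sqrt{\mu^2+4Ds})/(2D)]$ and
$\sigma^2=2DL/\mu^3$. Setting $\nu=\sqrt{\mu^2+4D/\tau_{\text a}}$,
we find $c=qL(1/\nu-1/\mu)$ and
\begin{equation}
 \rho_k=-\frac{\alpha\mu}{2D}\Bigl(1-\frac{\mu}{\nu}\Bigr)
 e^{-kL(\nu-\mu)/(2D)}+\Oh(\alpha^2).
\end{equation}
For the leaky model, explicit expressions for the quantities in
Eq.~(\ref{rho1}) can be found in \cite{lindner,urd2015}.

\section{Discussion and concluding remarks}

The formula in Theorem~\ref{main} is due to Urdapilleta
\cite{source}. Here its computation is reduced to the three relations
(\ref{read})--(\ref{init}). Centering $\tau_0$ at the outset removes
the first-order terms that otherwise have to be found in both
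$\av{\tau_0\tau_k}$ and $\av{\tau}^2$ and then canceled. Conditioning
on one step replaces the $k$-step transition density, and the bound
(\ref{moments}) replaces the equations for the stationary density and
its moments. Section~\ref{sec:if} supplies what the formal derivation
takes for granted, namely a convergent expansion and a stationary
state.

Equation (\ref{factors}) also shows why the result has the same form
across models. A fluctuation of one ISI is stored in the next
adaptation strength, with covariance $c\av{\eps}$. Each later
interval retains on average a fraction $q$ of it. The sensitivity
$\av{\tau}_{\phi_1}$ converts what remains into a change of the $k$th
ISI.

The statements concern the limit $\alpha\to0$ with the other
parameters fixed. They hold for every stationary state, so uniqueness
is not needed. The error in Eq.~(\ref{rhok}) is uniform in the lag,
but we have not shown that it is summable over lags. That further
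estimate would be needed to make rigorous the application to
spike-count variances in \cite{source}, which we do not treat.

\end{document}
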